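\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}
\newcommand\Z{\mathbb{Z}}
\newcommand\PP{\mathcal{P}}
\newcommand\cP{\mathsf{P}}
\newcommand\NP{\mathsf{NP}}
\newcommand\coNP{\mathsf{coNP}}
\newcommand\BH{\mathsf{BH}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\aff}{aff}

\title{The complexity of polyhedral convex\\ set optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Polyhedral convex set optimization problems are usually given by linear inequalities with auxiliary variables. We determine their computational complexity in this format.
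Every such problem can be transformed in polynomial time into one with three objectives which has the same variables, the same dominance relation and, if the upper image contains no line, the same solutions. Two objectives suffice for bounded domains but not in general.
Existence of solutions is decidable in polynomial time for two objectives and is $\coNP$-complete for three.
Deciding that a point is not a minimizer of a problem with $n$ variables is complete for level $2n$ of the Boolean hierarchy, and it is $\Theta_2^p$-complete if $n$ is part of the input.
Minimizers can be computed in polynomial time if and only if $\cP=\NP$. In contrast, a randomized polynomial-time method finds a point that is minimal up to a set of weights of arbitrarily small probability.
\end{abstract}

\section{Introduction}

Let $F:\R^n\rightrightarrows\R^q$ be a \emph{polyhedral convex} mapping, which means that $\gr F:=\{(x,y)\mid y\in F(x)\}$ is the solution set of finitely many linear inequalities. Given a polyhedral convex cone $C\subseteq\R^q$, the \emph{polyhedral convex set optimization problem} with $n$ \emph{variables} and $q$ \emph{objectives} is
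\begin{equation}\label{eq:p}\tag{P}
 \min F(x)+C\quad\text{ s.t. }\quad x\in\R^n,
\end{equation}
where a larger set is regarded as better. All notions below depend only on the mapping $x\mapsto F(x)+C$, so we assume $F(x)=F(x)+C$. We also assume that $\dom F:=\{x\mid F(x)\neq\emptyset\}$ is nonempty, which one linear program can check.

We recall the solution concept of \cite{Loe-ex}, which builds on \cite{LoeSch,HeyLoe} and belongs to the complete lattice approach \cite{Survey}. Write $F(X):=\bigcup_{x\in X}F(x)$. The \emph{upper image} is $\PP:=F(\R^n)$, and \eqref{eq:p} is \emph{bounded} if $\PP$ lies in a translate of $C$. The \emph{recession mapping} $G=0^+F$ has as its graph the recession cone $0^+\gr F$. All nonempty values of $F$ and $G$ have the recession cone $G(0)$, and $0^+\PP=G(\R^n)$.

A point $\bar x\in\dom F$ is a \emph{minimizer} if no $x$ satisfies $F(x)\supsetneq F(\bar x)$. A \emph{minimizing direction} is a nonzero minimizer for $G$. A pair of finite sets $\emptyset\ne\bar S\subseteq\dom F$ and $\hat S\subseteq\dom G\setminus\{0\}$ is a \emph{finite infimizer} if
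\[
 \PP=\conv F(\bar S)+\cone G(\hat S),\qquad\text{where }\cone\emptyset:=\{0\}.
\]
It is a \emph{solution} if, in addition, $\bar S$ consists of minimizers and $\hat S$ of minimizing directions. L\"ohne characterized the existence of solutions. We state his result in terms of the \emph{natural ordering cone} \cite{Loe-cone}
\[
 K:=\{y\in\R^q\mid\exists x\in\R^n:\ 0\in G(x),\ y\in G(x)\}\supseteq G(0).
\]

\begin{thm}[{\cite[Theorem 3.3]{Loe-ex}, \cite[Proposition 4.2]{Loe-dec}}]\label{thm:loehne}
Problem \eqref{eq:p} has a solution if and only if it has a minimizer, and this holds if and only if $K=G(0)$.
\end{thm}

The proof in \cite{Loe-ex} is constructive. Given an H-representation of $\gr F$, that is, a description by inequalities in $x$ and $y$ alone, a single linear program of polynomial size decides existence and delivers a minimizer. As pointed out at the end of \cite[Section 2]{Loe-ex}, however, applications provide a \emph{P-representation}
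\begin{equation}\label{eq:prep}
 y\in F(x)\iff\exists z:\ M_xx+M_yy+M_zz\geq c.
\end{equation}
In two-stage problems, for instance, $z$ is the second-stage decision \cite{Loe-dec}. The methods of \cite{LoeSch,Loe-alg} avoid eliminating $z$ and work mainly in $\R^q$, which is typically of low dimension. They are finite, but the iteration bound of \cite[Proposition 3.2]{Loe-alg} is the number of inequalities in an H-representation, which can be exponential. This leaves open whether \eqref{eq:p} is as tractable as linear or multiple objective linear programming, at least for a small number of objectives.

In this article we answer this question. The input is always a system \eqref{eq:prep} with integer data encoded in binary.
\begin{enumerate}[(1)]
\item Every problem reduces in polynomial time to one with three objectives, with the same variables and the same dominance relation. If $\PP$ contains no line, the solutions are the same as well (Theorem \ref{thm:three}). The number three is best possible (Example \ref{ex:two}).
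\item Existence of solutions is in $\cP$ for $q\le2$ and $\coNP$-complete for $q\geq3$ (Theorem \ref{thm:exist}).
\item For $q\geq2$, the complexity of testing minimality is determined by the number of variables. Non-minimality is complete for level $2n$ of the Boolean hierarchy, and for $\Theta_2^p$ if $n$ is not fixed (Theorem \ref{thm:min}).
\item Computing a minimizer is polynomially equivalent to the satisfiability problem. Computing a solution is hard even if $n=q=2$ and $\PP$ has two vertices (Theorems \ref{thm:hard} and \ref{thm:oracle}). Minimality for all but an $\varepsilon$-fraction of the weights can be achieved in randomized polynomial time for arbitrary $n$ and $q$ (Theorem \ref{thm:random}).
\end{enumerate}

Multiple objective linear programs behave differently in each respect. Existence and minimality can be tested by linear programming, and bounded problems with a fixed number of objectives can be solved in time polynomial in the input and the number of vertices of $\PP$ \cite{BoeMut}. The number of objectives can be lowered to the rank of the objective matrix \cite{LoeZil}, but fewer than $n$ linear objectives cannot induce the componentwise order of $\R^n_+$.

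The closest hardness results we know of concern containment of projected polytopes, which is $\coNP$-complete when the dimension is part of the input \cite{FreOrl,Tiw,Kel}. Our encoding of formulas in Proposition \ref{prop:gadget} is of this standard kind. It is also known that planar projections of polytopes can have exponentially many vertices, see e.g.\ \cite{Gae}, and can encode $\NP$-hard problems \cite{Mat}. The new ingredients here are an embedding that preserves the whole inclusion order as well as infimum attainment, and the dimension arguments that give matching upper bounds. Finite reformulations for \emph{weakly} minimal solutions are studied in \cite{EicQuiRoc}. Weak minimality is much easier to achieve, see the discussion in \cite[Section 1]{Loe-alg}.

We freely use that linear programs can be solved in polynomial time and that an explicitly given polyhedron is generated by points and directions of polynomial size \cite[Theorems 10.2 and 13.4]{Sch}. We also use that setting the right-hand side of a P-representation of a nonempty polyhedron to zero yields its recession cone. We write $[m]:=\{1,\dots,m\}$.

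\section{The case of three objectives}

In this section we show that problems with three objectives are as general as arbitrary ones. A value $F(x)$ is determined by its support function at finitely many, but possibly exponentially many, weights. We arrange these weights along a curve that has a small linear description, and we use the parameter of the curve as a weight in the plane.

We first describe the relevant weights. Let \eqref{eq:prep} have $m\geq1$ rows, let $\kappa\geq1$ bound the absolute values of its entries, and set $\Delta:=m!\,\kappa^m$. Define
\[
 I:=\{\pi\in\Z^m\mid 0\le\pi_j\le\Delta\text{ for }j\in[m],\ M_z^T\pi=0\},
\]
and for $i=\pi\in I$ let $(A_i,B_i,b_i):=\pi^T(M_x,M_y,c)$. By Cramer's rule, $I$ contains generators of the cone $\{\pi\geq0\mid M_z^T\pi=0\}$ and of its subcone given by $M_x^T\pi=0$. Farkas' lemma therefore yields
\begin{equation}\label{eq:hrep}
 y\in F(x)\iff A_ix+B_iy\geq b_i\ \text{ for all }i\in I.
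\end{equation}
The same holds for $G$ with $0$ in place of $b_i$, and $\PP$ is described by those inequalities in which $A_i=0$. The entries of the rows $B_i$ are integers of absolute value at most $\Gamma:=m\kappa\Delta$. We never list $I$. What matters is that its elements have polynomial size and can be recognized in polynomial time.

The curve is a finite relative of Schoenberg's space-filling curve \cite{Scho}. It is described by iterated folding, as in the constructions of polytopes with large shadows \cite{Gae}.

\begin{prop}\label{prop:curve}
Let $q,L\geq1$ and $N:=q(L+1)$. In time polynomial in $N$ one can compute a P-representation of a polytope $Q\subseteq[0,1]\times\R_+\times\R^q$ for which there are functions $s:[0,1]\to\R_+$ and $w:[0,1]\to\R^q$ such that
\begin{enumerate}[(i)]
\item $(t,s(t),w(t))\in Q$ for all $t\in[0,1]$,
\item $s'-s(t)\geq\|w'-w(t)\|_\infty$ for all $(t,s',w')\in Q$,
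\item $w([0,1])$ contains $W:=\{w'\in\Z^q\mid\|w'\|_\infty<2^L\}$,
\item on $[0,3^{-N}]$, the function $w$ vanishes and $s$ is affine.
\end{enumerate}
\end{prop}
\begin{proof}
Consider the polytope
\[
 \Sigma:=\{(t,\tau,\beta)\mid\exists\alpha,\alpha':\ 1\geq\alpha\geq\beta\geq\alpha'\geq0,\ 3t=\alpha+\beta+\alpha',\ \tau=\alpha-\alpha'\}
\]
in $[0,1]^3$ and the $3$-Lipschitz functions
\[
 \tau^*(t):=\min\{3t,1,3-3t\},\qquad\beta^*(t):=\min\{1,\max\{0,3t-1\}\}.
\]
On the three thirds of $[0,1]$, the choices $(\alpha,\beta,\alpha')=(3t,0,0)$, $(1,3t-1,0)$ and $(1,1,3t-2)$ show that $(t,\tau^*(t),\beta^*(t))\in\Sigma$. For an arbitrary point of $\Sigma$ we obtain
\[
\begin{array}{c|ccc}
 & t\le\frac13&\frac13\le t\le\frac23&t\geq\frac23\\[2pt]\hline
 \tau^*(t)-\tau&\beta+2\alpha'&(1-\alpha)+\alpha'&(1-\beta)+2(1-\alpha)\\
 |\beta-\beta^*(t)|&\beta&|(1-\alpha)-\alpha'|&1-\beta
\end{array}
\]
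and hence
\begin{equation}\label{eq:sharp}
 |\beta-\beta^*(t)|\le\tau^*(t)-\tau\qquad\text{for all }(t,\tau,\beta)\in\Sigma.
\end{equation}

Let $E\in\Z^{q\times N}$ be block diagonal with $q$ blocks $(1,2,\dots,2^{L-1},-2^L)$. We define $Q$ as the set of all points
\begin{equation}\label{eq:Q}
 \Bigl(t_0,\ 2^L\sum_{j=1}^N7^{N+1-j}(1-t_j),\ E\beta\Bigr)\quad\text{with }(t_{j-1},t_j,\beta_j)\in\Sigma\text{ for }j\in[N].
\end{equation}
The \emph{orbit} of $t\in[0,1]$ is given by $t_0^*:=t$, $t_j^*:=\tau^*(t_{j-1}^*)$ and $\beta_j^*:=\beta^*(t_{j-1}^*)$. Let $(t,s(t),w(t))$ be the point \eqref{eq:Q} that belongs to this orbit. Then (i) holds.

To prove (ii), take any point \eqref{eq:Q} with $t_0=t$. Put $d_j:=t_j^*-t_j$ and $e_j:=\tau^*(t_{j-1})-t_j$. Then $d_0=0$, $e_j\geq0$ and $|d_j-e_j|\le3|d_{j-1}|$. In particular $d_j\geq-3|d_{j-1}|$, which gives $d_j\geq|d_j|-6|d_{j-1}|$. By \eqref{eq:sharp},
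\[
 |\beta_j-\beta_j^*|\le e_j+3|d_{j-1}|\le|d_j|+6|d_{j-1}|.
\]
Consequently,
\[
 \sum_{j=1}^N7^{N+1-j}d_j\ \geq\ \sum_{j=1}^{N-1}7^{N-j}|d_j|+7|d_N|\ \geq\ 7\sum_{j=1}^N|d_j|\ \geq\ \sum_{j=1}^N|\beta_j-\beta_j^*|.
\]
Since the entries of $E$ have absolute value at most $2^L$, (ii) follows.

Given $\beta\in\{0,1\}^N$, set $t_N:=0$. Going backwards, set $t_{j-1}:=t_j/3$ if $\beta_j=0$ and $t_{j-1}:=1-t_j/3$ if $\beta_j=1$. This is the orbit of $t_0$, so $w(t_0)=E\beta$. Every element of $W$ has this form, which proves (iii). Finally, $t\le3^{-N}$ implies $t_j^*=3^jt$ and $\beta_j^*=0$ for all $j\in[N]$, which proves (iv).
\end{proof}

Let $\Lambda:=\{(y,\rho)\in\R^q\times\R\mid\rho\geq\|y\|_1\}$. For $a=(y,\rho)\in\Lambda$ we define $g_a(t):=w(t)^Ty-\rho s(t)$ and
\[
 T(a):=\{u\in\R^2\mid(1-t)u_1+tu_2\geq g_a(t)\text{ for all }t\in[0,1]\}\times\{\rho\}\subseteq\R^3.
\]
Outside $\Lambda$ we set $T(a):=\emptyset$.

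\begin{prop}\label{prop:T}
The mapping $T$ has the following properties.
\begin{enumerate}[(i)]
\item A P-representation of $\gr T$ with right-hand side zero can be computed in time polynomial in $N$.
\item For $a\in\Lambda$ and $t\in[0,1]$, the minimum of $(1-t)u_1+tu_2$ over $T(a)$ equals $g_a(t)$.
\item $T(a+a')=T(a)+T(a')$ and $T(\alpha a)=\alpha T(a)$ for $a,a'\in\Lambda$ and $\alpha>0$.
\end{enumerate}
\end{prop}
\begin{proof}
For $a=(y,\rho)\in\Lambda$ and $(t,s',w')\in Q$, Proposition \ref{prop:curve} (ii) gives
\[
 y^Tw'-\rho s'-g_a(t)\le\|y\|_1\|w'-w(t)\|_\infty-\rho(s'-s(t))\le0.
\]
Together with Proposition \ref{prop:curve} (i), this shows
\begin{equation}\label{eq:max}
 g_a(t)=\max\{y^Tw'-\rho s'\mid(t,s',w')\in Q\}.
\end{equation}

(i) We dualize as in robust linear programming \cite{BenNem}. Let $M\xi\le d$ be the P-representation of $Q$, where $\xi$ consists of $t,s',w'$ and the auxiliary variables. By \eqref{eq:max}, we have $(u,\rho)\in T(y,\rho)$ if and only if $\rho\geq\|y\|_1$ and
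\[
 \max\{(u_1-u_2)t-\rho s'+y^Tw'\mid M\xi\le d\}\le u_1.
\]
By duality, the latter holds if and only if some $\eta\geq0$ satisfies $M^T\eta=(u_1-u_2,-\rho,y,0)$ and $d^T\eta\le u_1$. These conditions are linear and homogeneous in $(y,\rho,u,\eta)$. The same is true of $\rho\geq\|y\|_1$ after introducing $q$ auxiliary variables.

(ii) By \eqref{eq:max}, $g_a$ is a polyhedral concave function on $[0,1]$. At every $t\in[0,1]$ it is therefore touched by an affine majorant, and the elements of $T(a)$ correspond to its affine majorants.

(iii) A nonempty polyhedron $U=U+\R^2_+$ is determined by the infima of $(1-t)u_1+tu_2$ over $U$ for $t\in[0,1]$. These infima are additive and positively homogeneous in $U$. Since $g_a(t)$ is linear in $a$, the claim follows from (ii).
\end{proof}

We call $\lambda:\R^q\to\R$ \emph{admissible} in each of the following two cases:
\begin{itemize}
\item $\lambda(y)=\|y\|_1$. Here we set $\lambda_0:=\lambda$ and $h:=0$.
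\item $\lambda(y)=h^Ty+\gamma$ with integer $h,\gamma$, and $\lambda(y)\geq\|y\|_1$ on $\PP$. Here we set $\lambda_0(y):=h^Ty$.
\end{itemize}
In both cases $\lambda_0(y)\geq\|y\|_1$ on $0^+\PP$. Given an admissible $\lambda$, we choose the least $L$ with $2^L>q\max\{\Gamma,\|h\|_\infty\}$. Writing $Y^\lambda:=\{(y,\rho)\mid y\in Y,\ \rho\geq\lambda(y)\}$, we define
\[
 \Phi(Y):=T(Y^\lambda)\ \text{ for }Y\subseteq\PP,\qquad\Phi_0(Y):=T(Y^{\lambda_0})\ \text{ for }Y\subseteq0^+\PP.
\]
These sets are empty only if $Y$ is empty.

\begin{prop}\label{prop:embed}
Let $\lambda$ be admissible.
\begin{enumerate}[(i)]
\item $F(x)\supseteq F(x')$ holds if and only if $\Phi(F(x))\supseteq\Phi(F(x'))$. The same is true for $G$ and $\Phi_0$.
\item If $\PP'\subseteq\PP$ is closed and convex and $\Phi(\PP')=\Phi(\PP)$, then $\PP'=\PP$.
\end{enumerate}
\end{prop}
\begin{proof}
For $v\in W$ choose $t$ with $w(t)=v$ and let $\zeta_v(u,\rho):=(1-t)u_1+tu_2+s(t)\rho$. By Proposition \ref{prop:T} (ii),
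\begin{equation}\label{eq:read}
 \min_{T(y,\rho)}\zeta_v=v^Ty\qquad\text{for all }(y,\rho)\in\Lambda.
\end{equation}

(i) Clearly, $\Phi$ preserves inclusions. By \eqref{eq:read}, the infimum of $\zeta_v$ over $\Phi(Y)$ is the infimum of $v^Ty$ over $Y$. Let $\Phi(F(x))\supseteq\Phi(F(x'))$ and $y'\in F(x')$. Since $B_i^T\in W$, we get
\[
 B_iy'\geq\inf\{B_iy\mid y\in F(x)\}\geq b_i-A_ix\qquad\text{for all }i\in I.
\]
Hence $y'\in F(x)$ by \eqref{eq:hrep}. The argument for $G$ is identical.

(ii) Fix $\rho\in\R$ and let $Y_\rho:=\{y\in Y\mid\lambda(y)\le\rho\}$. By \eqref{eq:read}, the infimum of $\zeta_v$ over the points of $\Phi(Y)$ with last coordinate $\rho$ is the infimum of $v^Ty$ over $Y_\rho$. Thus every $v\in W$ has the same infimum over $\PP'_\rho$ as over $\PP_\rho$.

The set $\PP_\rho$ is bounded, and it is described by inequalities whose normals are integer vectors with entries of absolute value at most $\max\{\Gamma,\|h\|_\infty\}$. Let $\bar y$ be a vertex of $\PP_\rho$ and let $v$ be the sum of $q$ linearly independent inner normals that are active at $\bar y$. Then $v\in W$, and $\bar y$ is the only minimum point of $v^Ty$ over $\PP_\rho$. The compact subset $\PP'_\rho$ has the same minimum, so it contains $\bar y$. By convexity, $\PP'_\rho=\PP_\rho$. As $\rho$ was arbitrary, $\PP'=\PP$.
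\end{proof}

\begin{thm}\label{thm:three}
From \eqref{eq:prep} one can compute in polynomial time a P-repre\-sen\-ta\-tion of a mapping $H:\R^n\rightrightarrows\R^3$ with $H(x)=H(x)+\R^3_+$ and $\dom H=\dom F$ such that the following holds.
\begin{enumerate}[(i)]
\item For all $x,x'\in\R^n$,
\begin{align*}
 F(x)\supseteq F(x')&\iff H(x)\supseteq H(x'),\\
 G(x)\supseteq G(x')&\iff(0^+H)(x)\supseteq(0^+H)(x').
\end{align*}
In particular, the problems for $F$ and $H$ have the same minimizers and minimizing directions, and one has a solution if and only if the other does.
\item Every solution for $H$ is a solution for $F$.
\item If $\PP$ contains no line, both problems have the same solutions.
\end{enumerate}
\end{thm}
\begin{proof}
We first look for $h,\gamma$ such that $h^Ty+\gamma\geq\pm qy_j$ on $\PP$ for all $j\in[q]$. By Farkas' lemma, this is a linear system of polynomial size in $h$, $\gamma$ and multipliers for \eqref{eq:prep}. If it is solvable, we multiply a solution by a common denominator and obtain an admissible affine $\lambda$. Otherwise we take $\lambda=\|\cdot\|_1$. The system is solvable whenever $\PP$ contains no line. Indeed, the dual cone of $0^+\PP$ then has interior points, so for a suitable $h$ it contains all vectors $h\pm qe^j$, where $e^j$ are the unit vectors. These linear functions are bounded below on $\PP$.

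Define $H(x):=\Phi(F(x))$, that is,
\[
 (u,\rho)\in H(x)\iff\exists y:\ y\in F(x),\ \rho\geq\lambda(y),\ (u,\rho)\in T(y,\rho).
\]
Since $L$ is polynomial in the input size, Proposition \ref{prop:T} (i) provides the required P-representation. Setting its right-hand side to zero gives $(0^+H)(x)=\Phi_0(G(x))$. From $s\geq0$ we obtain $H(x)=H(x)+\R^3_+$. Statement (i) now follows from Proposition \ref{prop:embed} (i) and Theorem \ref{thm:loehne}.

It remains to compare finite infimizers. The upper image for $H$ is $\Phi(\PP)$. For a pair $(\bar S,\hat S)$ let
\[
 \PP':=\conv F(\bar S)+\cone G(\hat S),\qquad\mathcal H':=\conv H(\bar S)+\cone\,(0^+H)(\hat S).
\]
Each nonempty value of $F$ or $G$ is the sum of a polytope and $G(0)$. Hence $\PP'$ is a polyhedron, and it is contained in $\PP$. By Proposition \ref{prop:T} (iii),
\[
 \mathcal H'=T(Z)\qquad\text{for }Z:=\conv\bigl(F(\bar S)^\lambda\bigr)+\cone\bigl(G(\hat S)^{\lambda_0}\bigr).
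\]
For a convex combination $\sum_j\alpha_jy^j$ and a nonnegative combination $\sum_l\alpha'_ld^l$ we have
\[
 \lambda\Bigl(\sum_j\alpha_jy^j+\sum_l\alpha_l'd^l\Bigr)\le\sum_j\alpha_j\lambda(y^j)+\sum_l\alpha_l'\lambda_0(d^l),
\]
with equality if $\lambda$ is affine. Thus $Z\subseteq(\PP')^\lambda$, again with equality if $\lambda$ is affine. We conclude that
\[
 \mathcal H'\subseteq\Phi(\PP')\subseteq\Phi(\PP),
\]
where the first inclusion is an equality for affine $\lambda$. If $\mathcal H'=\Phi(\PP)$, then $\PP'=\PP$ by Proposition \ref{prop:embed} (ii). If $\lambda$ is affine and $\PP'=\PP$, then $\mathcal H'=\Phi(\PP)$. Together with (i), this proves (ii) and (iii).
\end{proof}

\begin{cor}\label{cor:two}
If $\dom F$ is bounded, Theorem \ref{thm:three} without statement (iii) holds with $\R^2$ and $\R^2_+$ in place of $\R^3$ and $\R^3_+$. The resulting problem is bounded with respect to $\R^2_+$.
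\end{cor}
\begin{proof}
We have $\dom G=\{0\}$, so directions play no role. The graph of $F$ is the sum of $\{0\}\times G(0)$ and a polytope whose coordinates are bounded by a computable integer $R$ of polynomial size. For $F'(x):=F(x)\cap[-R,R]^q$ we thus have $F(x)=F'(x)+G(0)$. Hence $F$ and $F'$ induce the same inclusions, and every solution for $F'$ is one for $F$. So we may assume that $\gr F$ is bounded.

Now the constant function $\lambda=\gamma:=qR$ is admissible. Let $H$ be the corresponding mapping and set
\begin{equation}\label{eq:H2}
 H_2(x):=\{u\in\R^2\mid\exists y\in F(x):\ (u,\gamma)\in T(y,\gamma)\}.
\end{equation}
This is the section of $H(x)$ at $\rho=\gamma$. Conversely, Proposition \ref{prop:T} (iii) shows that $H(x)$ is the sum of $H_2(x)\times\{\gamma\}$ and the fixed convex cone $T(\{0\}\times\R_+)$. Therefore $H$ and $H_2$ induce the same inclusions, and every finite infimizer for $H_2$ is one for $H$. Boundedness follows from $u_1\geq g_{(y,\gamma)}(0)$ and $u_2\geq g_{(y,\gamma)}(1)$.
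\end{proof}

The assumption on the domain cannot be omitted, even for a bounded multiple objective linear program and without any restriction on the size of the representation.

\begin{ex}\label{ex:two}
Let $F(x):=\{x\}+\R^5_+$ on $\dom F:=\R^5_+$. Assume that a polyhedral convex mapping $H:\R^5\rightrightarrows\R^2$ has the same domain and satisfies $H(x)\supseteq H(x')\iff x\le x'$ on it. Fix an H-representation of $\gr H$, and let $a\in\R^2$ run through the finitely many coefficient vectors of the image variable. The functions $\sigma_a(x):=\min\{a^Tu\mid u\in H(x)\}$ are finite, convex and nondecreasing on $\R^5_+$. Moreover, $x\le x'$ holds if and only if $\sigma_a(x)\le\sigma_a(x')$ for all $a$.

Let $j\in[5]$. We have $e^j\not\le r\sum_{l\neq j}e^l$ for all $r\in\N$. Hence some $a=a^j$ satisfies
\[
 \sigma_{a^j}(e^j)>\sigma_{a^j}\Bigl(r\sum_{l\ne j}e^l\Bigr)\geq\sigma_{a^j}(0)
\]
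for infinitely many $r$. Thus $\sigma_{a^j}$ is bounded on the rays $\R_+e^l$ with $l\ne j$, and by convexity it tends to infinity on $\R_+e^j$.

Among five nonzero vectors in the plane, arranged by angle, two consecutive gaps add up to at most $4\pi/5$. So we have $a^j=\sum_{l\ne j}\alpha_la^l$ for some $j$ and some $\alpha_l\geq0$ that are not all zero. This gives $\sigma_{a^j}\geq\sum_{l\ne j}\alpha_l\sigma_{a^l}$. Hence $\sigma_{a^j}$ is unbounded on a ray $\R_+e^l$ with $l\neq j$, a contradiction.
\end{ex}

\section{The decision problems}

We now classify the problems of deciding existence and minimality. By the previous section, lower bounds may be proved with as many objectives as we like. Hardness for a given $q$ passes to every larger $q$ by taking Cartesian products of the values with $\R_+$.

By a \emph{formula} we mean a Boolean formula $\varphi$ in conjunctive normal form with three distinct variables per clause. Suppose that $\varphi$ has $r$ variables. We identify truth values with $\pm1$ and literals with the linear functions $\ell(y)=\pm y_j$. Let
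\[
 S_\varphi:=\{y\in[-1,1]^r\mid\ell_1(y)+\ell_2(y)+\ell_3(y)\geq-1\text{ for all clauses }\ell_1\vee\ell_2\vee\ell_3\}
\]
and, for $\xi\in[0,1]$,
\[
 Y_\varphi(\xi):=\{y\in S_\varphi\mid\|y\|_1\le r-1+\xi\}.
\]
These sets contain the origin, and $\gr Y_\varphi$ has a P-representation of polynomial size.

\begin{prop}\label{prop:gadget}
If $\varphi$ is unsatisfiable, then $Y_\varphi(\xi)=S_\varphi$ for all $\xi\in[0,1]$. If $\varphi$ is satisfiable, then $Y_\varphi(\xi')\subsetneq Y_\varphi(\xi)$ for $0\le\xi'<\xi\le1$.
\end{prop}
\begin{proof}
Let $\varphi$ be unsatisfiable and $y\in S_\varphi$. An assignment $a\in\{-1,1\}^r$ with $a_jy_j=|y_j|$ for all $j$ falsifies some clause. The inequality of this clause states that three of the numbers $|y_j|$ add up to at most $1$. Hence $\|y\|_1\le r-2$.

If $a$ is a satisfying assignment, then $a\in S_\varphi$. So $\frac{r-1+\xi}{r}\,a$ belongs to $Y_\varphi(\xi)$ but not to $Y_\varphi(\xi')$.
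\end{proof}

\begin{thm}\label{thm:exist}
For $q\le2$, existence of a solution to \eqref{eq:p} can be decided in polynomial time. In general it is $\coNP$-complete, already for $n=1$, $q=3$ and $C=\R^3_+$.
\end{thm}
\begin{proof}
By Theorem \ref{thm:loehne}, we have to decide whether $K\subseteq G(0)$. Both cones have P-representations of polynomial size. If $q\le2$, it suffices to compare their intersections with the sets $\{y\mid y_j=1\}$ and $\{y\mid y_j=-1\}$ for $j\in[q]$. These intersections are intervals, which can be computed by linear programming. For arbitrary $q$, the cone $K$ has generators of polynomial size. If there is no solution, one of them lies in $K\setminus G(0)$, and two linear programs verify this. Hence the problem is in $\coNP$.

Given a formula $\varphi$, define on the domain $\R_+$
\[
 F(x):=\{(y,\nu)\mid\nu\geq0,\ y\in\nu S_\varphi,\ \|y\|_1\le(r-1)\nu+x\}.
\]
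This mapping is nondecreasing with respect to inclusion. If $\varphi$ is unsatisfiable, it is constant by Proposition \ref{prop:gadget}, so a solution exists. If $a$ satisfies $\varphi$, then $(xa,x)\in F(x)\setminus F(x')$ for $0\le x'<x$, so there is no minimizer. Theorem \ref{thm:three} (i) reduces the number of objectives to three.
\end{proof}

We turn to minimality. The existence of a better point is a statement of the form ``there is $x$ such that for all $y$ \dots'', which suggests the second level of the polynomial hierarchy. The next proposition allows us to do better. For $v\in\R^q$ let
\[
 f_v(x):=\inf\{v^Ty\mid y\in F(x)\}.
\]
This function is convex. We write $f_i$ if $v=B_i^T$. For $x\in\dom F$, the number $f_i(x)\geq b_i-A_ix$ is finite and is the value of a linear program. Fix $\bar x\in\dom F$, and for $J\subseteq I$ let
\[
 D_J:=\{x\in\R^n\mid A_ix\geq b_i-f_i(\bar x)\text{ for all }i\in J\}.
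\]
By \eqref{eq:hrep}, $D:=D_I$ is the set of all $x$ with $F(x)\supseteq F(\bar x)$.

\begin{prop}\label{prop:aff}
Let $\bar x\in\dom F$.
\begin{enumerate}[(i)]
\item $\bar x$ is a minimizer if and only if $F(x)\subseteq F(\bar x)$ for all $x$ in the affine hull $\aff D$.
\item There is $J\subseteq I$ with $|J|\le2n$ and $D_J=\aff D$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $x^\circ$ be a relative interior point of $D$.

(i) The condition is clearly sufficient. Conversely, let $\bar x$ be a minimizer, so that $F$ has the constant value $F(\bar x)$ on $D$. Then $x^\circ$ is a local, and hence global, minimum point of each convex function $f_i$ on $\aff D$. For $x\in\aff D$ and $y\in F(x)$ we obtain
\[
 B_iy\geq f_i(x)\geq f_i(x^\circ)=f_i(\bar x)\geq b_i-A_i\bar x\qquad\text{for all }i\in I.
\]
Thus $y\in F(\bar x)$.

(ii) Let $I^\circ$ index the inequalities of $D$ that are active at $x^\circ$. The cone of feasible directions $\{d\mid A_id\geq0,\ i\in I^\circ\}$ is the linear space $V:=\aff D-\{x^\circ\}$. By Farkas' lemma, the vectors $A_i^T$ with $i\in I^\circ$ generate $V^\perp$ as a cone. Steinitz's theorem (see \cite{Dav}) states that a set which generates a $k$-dimensional linear space as a cone has a subset of at most $2k$ elements that does so too. For the index set $J$ of such a subset, we get $D_J=\{x^\circ\}+V$.
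\end{proof}

Level $2n$ of the \emph{Boolean hierarchy}, denoted by $\BH_{2n}$, is the class of languages $\bigcup_{j=1}^n(L_j\setminus L_j')$ with $L_j,L'_j\in\NP$, see \cite{Cai}. The class $\BH_2$ is also known as $\mathsf{DP}$. The class $\Theta_2^p$ consists of the languages that can be decided in polynomial time with one round of parallel queries to an $\NP$ oracle. It is closed under complements. Completeness refers to polynomial-time many-one reductions.

\begin{thm}\label{thm:min}
Consider the problem of deciding whether a given rational point $\bar x\in\dom F$ fails to be a minimizer of \eqref{eq:p}.
\begin{enumerate}[(i)]
\item For every fixed $n\geq1$, it is $\BH_{2n}$-complete.
\item If $n$ is part of the input, it is $\Theta_2^p$-complete.
\end{enumerate}
Both statements hold if $q$ is part of the input and for every fixed $q\geq2$. Hardness holds already for bounded problems with $C=\R^2_+$ and $\dom F=[0,1]^n$.
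\end{thm}
\begin{proof}
\emph{Membership.} For $0\le k\le n$ we consider two properties of an instance.
\begin{itemize}
\item[$U_k$:] There is $J\subseteq I$ with $|J|\le2n$ and $\dim D_J\le k$.
\item[$V_k$:] There is $J\subseteq I$ with $|J|\le2n$, $\dim D_J\le k$ and $F(D_J)\not\subseteq F(\bar x)$.
\end{itemize}
Both are in $\NP$, also if $k$ is part of the input. Indeed, after guessing $J$, we can compute the inequalities of $D_J$ and its dimension in polynomial time. For $V_k$ we also guess $i\in I$ and check by a linear program that the infimum of $B_iy$ over $F(D_J)$ is less than $b_i-A_i\bar x$. Since $D\subseteq D_J$ for all $J$, Proposition \ref{prop:aff} (ii) shows that $U_k$ is equivalent to $\dim D\le k$. We claim that
\begin{equation}\label{eq:bh}
 \bar x\text{ is not a minimizer}\iff\exists k\in[n]:\ V_k\text{ holds and }U_{k-1}\text{ fails}.
\end{equation}

If $\bar x$ is not a minimizer, then $k:=\dim D\geq1$. Thus $U_{k-1}$ fails, and the set $J$ from Proposition \ref{prop:aff} (ii) shows that $V_k$ holds. Conversely, let $J$ be a witness for $V_k$ and let $U_{k-1}$ fail. Then $\dim D_J\le k\le\dim D$ and $D\subseteq D_J$, so $D_J\subseteq\aff D$. By Proposition \ref{prop:aff} (i), $\bar x$ is not a minimizer. This proves \eqref{eq:bh}, which yields both upper bounds.

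\emph{Hardness.} Consider the following question about formulas $\varphi_1,\psi_1,\dots,\varphi_n,\psi_n$:
\begin{equation}\label{eq:question}
 \text{Is there }j\in[n]\text{ such that }\varphi_j\text{ is satisfiable and }\psi_j\text{ is not?}
\end{equation}
For fixed $n$, it is $\BH_{2n}$-hard by the definition of this class. For variable $n$, it is $\Theta_2^p$-hard, compare \cite{Wag}. Indeed, a machine with parallel queries accepts if and only if, for some $j\geq0$, the first of the following two $\NP$ statements is true and the second is false: ``there are $j$ queries with positive answers such that the machine accepts when exactly these are answered positively'' and ``there are $j+1$ queries with positive answers''.

Define on the domain $[0,1]^n$
\[
 F(x):=\prod_{j=1}^n\bigl(Y_{\varphi_j}(x_j)\times Y_{\psi_j}(1-x_j)\bigr).
\]
By Proposition \ref{prop:gadget}, $F(x)\supseteq F(0)$ holds if and only if $\psi_j$ is unsatisfiable for all $j$ with $x_j>0$. In this case the inclusion is strict if and only if $\varphi_j$ is satisfiable for one of these $j$. Hence $0$ is not a minimizer if and only if the answer to \eqref{eq:question} is yes. Corollary \ref{cor:two} reduces the number of objectives to two.
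\end{proof}

In linear and multiple objective linear programming, optimality is certified by a dual solution. The first part of the next result excludes any certificate of this kind for \eqref{eq:p}. The second part shows that variables, unlike objectives, cannot be saved.

\begin{cor}
Unless $\NP=\coNP$, neither minimality nor non-minimality has certificates of polynomial size that can be checked in polynomial time, even for $n=1$ and $q=2$. Unless the polynomial hierarchy collapses, there is no $n\geq1$ for which the minimality test with $n+1$ variables reduces to the one with $n$ variables.
\end{cor}
\begin{proof}
A $\BH_2$-hard problem is both $\NP$-hard and $\coNP$-hard, which gives the first claim. A reduction as in the second claim implies $\BH_{2n+2}=\BH_{2n}$. By \cite{Kad}, a collapse of the Boolean hierarchy implies a collapse of the polynomial hierarchy.
\end{proof}

The large coefficients in \eqref{eq:Q} are not the source of these lower bounds. Any integer multiple of a variable or of the constant $1$ can be generated by doubling and adding auxiliary variables. Hence every P-representation can be converted in polynomial time into one of the same mapping with entries in $\{-1,0,1\}$.

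\section{The search problems}

The methods of \cite{LoeSch,Loe-alg} have two phases. They obtain $\PP$ from a vector linear program and then find a suitable minimizer for each generator of $\PP$. We first show that the second phase is hard even if the first one is trivial. The output consists of the solution only; the values of its elements need not be listed.

\begin{thm}\label{thm:hard}
If one of the following tasks can be performed in polynomial time for bounded problems with $q=2$ and $C=\R^2_+$, then $\cP=\NP$.
\begin{enumerate}[(i)]
\item Compute a minimizer, where $n=1$.
\item Compute a solution, where $n=2$, the upper image has two vertices, which are given, and some solution consists of two points of $\{0,1\}^2$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) For formulas $\varphi,\psi$ let $H_2$ be the mapping \eqref{eq:H2} for
\[
 F(x):=Y_\varphi(x)\times Y_\psi(1-x),\qquad x\in[0,1].
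\]
If only $\varphi$ is satisfiable, the unique minimizer is $1$. If only $\psi$ is satisfiable, it is $0$. In the other cases every point of $[0,1]$ is a minimizer. Select $\varphi$ if the computed minimizer is $1$, and $\psi$ otherwise. Then the selected formula is satisfiable whenever one of the two is.

Such a selector decides satisfiability \cite{Sel}. Given a formula, apply the selector to formulas equisatisfiable with the two restrictions of its first variable, fix this variable accordingly, and continue. If the given formula is satisfiable, the final assignment satisfies it.

(ii) We enlarge the same instance. Let $\bar t:=3^{-N}$. By Proposition \ref{prop:curve} (iv), we can compute $v\in\R^2$ such that
\[
 (1-t)v_1+tv_2=-\gamma s(t)=g_{(y,\gamma)}(t)\qquad\text{for all }t\in[0,\bar t],\ y\in F([0,1]).
\]
By concavity, the left-hand side majorizes $g_{(y,\gamma)}$ on $[0,1]$. Hence $v\in H_2(x)$ for all $x\in[0,1]$. Moreover, all $u\in H_2([0,1])$ satisfy
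\begin{equation}\label{eq:wedge}
 u_1\geq v_1,\qquad(1-\bar t)u_1+\bar tu_2\geq(1-\bar t)v_1+\bar tv_2.
\end{equation}
Let $v'$ be the point with $v_2'=\min\{u_2\mid u\in H_2([0,1])\}-1$ that satisfies the second inequality with equality. Then $v_2'<v_2$ and $v_1'>v_1$. The polyhedron $\tilde\PP:=\conv\{v,v'\}+\R^2_+$ is described by \eqref{eq:wedge} and $u_2\geq v_2'$, so it contains $H_2([0,1])$.

Let $(M_x,M_y,M_z,c)$ now denote the P-representation of $H_2$. For $\theta\in[0,1]$ define
\[
 u\in\tilde F(x,\theta)\iff\exists z:\ M_xx+M_y(u-\theta v')+M_zz\geq(1-\theta)c.
\]
For $\theta<1$ this means $\tilde F(x,\theta)=(1-\theta)H_2\bigl(\frac{x}{1-\theta}\bigr)+\{\theta v'\}$. For $\theta=1$ the only nonempty value is $\tilde F(0,1)=\{v'\}+\R^2_+$. Thus the domain of $\tilde F$ is bounded and its upper image is $\tilde\PP$.

A nonempty value contains $v$ if and only if $\theta=0$, and it contains $v'$ if and only if $\theta=1$. Hence $(0,1)$ is a minimizer for $\tilde F$, and $(x,0)$ is a minimizer for $\tilde F$ if and only if $x$ is one for $H_2$. It follows that $\{(0,0),(0,1)\}$ or $\{(1,0),(0,1)\}$ is a solution. Since $v$ is a vertex of $\tilde\PP$, every solution has an element $(x,0)$. This yields a minimizer for $H_2$, and we conclude as in (i).
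\end{proof}

For the rest of this section we assume that \eqref{eq:p} has a solution, and we fix a rational point $\bar y\in\PP$ as part of the input. A \emph{weight} is a rational vector $v$ with $v^Td\geq0$ for all $d\in G(0)$. The vectors $B_i^T$ are weights. Let $X_0:=\{x\mid\bar y\in F(x)\}$. The polyhedron $F(X_0)$ has the recession cone $K=G(0)$, so every weight is bounded below on it.

We use a lexicographic variant of the linear program of \cite{Loe-ex}, restricted to few weights. For a sequence $\omega=(v^1,\dots,v^l)$ of weights, let $X_j$ be the set of minimum points of $f_{v^j}$ over $X_{j-1}$, and put $X(\omega):=X_l$. Then $X(\omega)$ consists of the $x$-components of the optimal solutions of
\[
 \operatorname{lexmin}\ \bigl((v^1)^Ty^1,\dots,(v^l)^Ty^l\bigr)\quad\text{ s.t. }\quad\bar y\in F(x),\quad y^j\in F(x),\ j\in[l].
\]
With the auxiliary variables included, the optimal solutions form a nonempty face of the feasible polyhedron. This face contains a point of polynomial size, so all $l$ optimal values have polynomial size. A P-representation of $X(\omega)$ can therefore be computed in time polynomial in the sizes of the input and of $\omega$. Induction on $l$ shows that
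\begin{equation}\label{eq:up}
 x\in X(\omega),\quad F(x')\supseteq F(x)\quad\Longrightarrow\quad x'\in X(\omega).
\end{equation}
We write $X(\omega,v)$ for the set obtained by appending $v$ to $\omega$, and similarly for several weights.

\begin{prop}\label{prop:drop}
If $v^1,\dots,v^r$ are weights with $\bigcap_{j=1}^rX(\omega,v^j)=\emptyset$, then $\dim X(\omega,v^1,\dots,v^r)<\dim X(\omega)$.
\end{prop}
\begin{proof}
All functions $f_{v^j}$ are constant on $X':=X(\omega,v^1,\dots,v^r)\subseteq X(\omega)$. If both sets had the same dimension, a relative interior point of $X'$ would be a local, and hence global, minimum point of each $f_{v^j}$ on $X(\omega)$. It would belong to all sets $X(\omega,v^j)$.
\end{proof}

The stopping criterion in the next proof is the one used in \cite{Loe-dec}. Proposition \ref{prop:drop} allows us to reach it in at most $n+1$ rounds.

\begin{thm}\label{thm:oracle}
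A minimizer $\bar x$ with $\bar y\in F(\bar x)$ can be computed in polynomial time with an $\NP$ oracle. Consequently, minimizers of solvable problems can be computed in polynomial time if and only if $\cP=\NP$.
\end{thm}
\begin{proof}
Start with the empty sequence $\omega$. In each round let $X:=X(\omega)$, let $m_i$ be the minimum of $f_i$ over $X$, and consider
\[
 Z:=\{x\in\R^n\mid A_ix\geq b_i-m_i\text{ for all }i\in I\}=\{x\in\R^n\mid F(x)\supseteq F(X)\}.
\]
Each of these inequalities can be computed from $i$ in polynomial time. Using the oracle, we can thus decide whether a given point violates one of them and, if so, find $i$ bit by bit. By \cite[Theorem 6.4.1]{GLS}, such a separation routine for a polyhedron with inequalities of polynomial size suffices to find a point of it, or to establish that it is empty, in polynomial time.

Suppose that we find $\bar x\in Z$. Then $\bar y\in F(\bar x)$. Every $x$ with $F(x)\supseteq F(\bar x)$ belongs to $X$ by \eqref{eq:up}, so $F(x)\subseteq F(X)\subseteq F(\bar x)$. Thus $\bar x$ is a minimizer and we stop.

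If $Z=\emptyset$, Helly's theorem provides $J\subseteq I$ with $|J|\le n+1$ whose inequalities are inconsistent. We find such a set $J$ with the oracle. The sets $X(\omega,B_i^T)$, $i\in J$, have no common point $x$, since otherwise $A_ix+m_i=A_ix+f_i(x)\geq b_i$ for all $i\in J$. We append these weights to $\omega$ and begin the next round. By Proposition \ref{prop:drop}, this happens at most $n$ times.

The last statement now follows from Theorem \ref{thm:hard}.
\end{proof}

Given generating points and directions of $\PP$, one obtains a solution by applying this method to $F$ for each point and to $G$ for each direction, as in the proof of \cite[Theorem 3.3]{Loe-ex}.

Our last result replaces the oracle by sampling. Let $\mu$ be a probability distribution on the weights from which independent samples can be drawn. It may describe, for instance, the preferences of the decision makers who later choose an element of $F(\bar x)$. A weight $v$ is called \emph{improvable} at $\bar x\in\dom F$ if there is $x$ with
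\[
 F(x)\supseteq F(\bar x)\qquad\text{and}\qquad f_v(x)<f_v(\bar x).
\]
By \eqref{eq:hrep}, $\bar x$ is a minimizer if and only if no weight is improvable at $\bar x$. The probability estimate below is that of the scenario approach \cite{CalCam}.

\begin{thm}\label{thm:random}
Let $\varepsilon,\delta\in(0,1)$. There is a randomized algorithm that returns a point $\bar x$ with $\bar y\in F(\bar x)$ such that, with probability at least $1-\delta$,
\[
 \mu\{v\mid v\text{ is improvable at }\bar x\}\le\varepsilon.
\]
Its running time is polynomial in $1/\varepsilon$, $\log(1/\delta)$, the input size and the sizes of the sampled weights. The number of samples does not depend on $q$.
\end{thm}
\begin{proof}
Let
\[
 r:=\Bigl\lceil\frac2\varepsilon\Bigl(n\ln\frac2\varepsilon+\ln\frac{n+1}\delta\Bigr)\Bigr\rceil\geq n
\]
and start with the empty sequence $\omega$. In each round draw $v^1,\dots,v^r$. If $\bigcap_jX(\omega,v^j)$ is nonempty, return its point $\bar x$ of least Euclidean norm. This is a convex quadratic program, which can be solved in polynomial time \cite{KTK}. Otherwise append the samples to $\omega$. By Proposition \ref{prop:drop}, there are at most $n+1$ rounds.

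Consider one round and condition on $\omega$. Call a point $x$ \emph{bad} if $\mu\{v\mid x\notin X(\omega,v)\}>\varepsilon$. By \eqref{eq:up}, a weight $v$ with $\bar x\in X(\omega,v)$ is not improvable at $\bar x$. So it suffices to show that the round returns a bad point with probability at most $\delta/(n+1)$.

For $J\subseteq[r]$ with $|J|=n$, let $x^J$ be the point of least norm in $\bigcap_{j\in J}X(\omega,v^j)$, provided this set is nonempty. If $\bar x$ is returned, the open ball $\{x\mid\|x\|_2<\|\bar x\|_2\}$ and the sets $X(\omega,v^j)$, $j\in[r]$, have no common point. By Helly's theorem, this is already true for $n+1$ of these convex sets. The ball is among them, because the others contain $\bar x$. Hence $\bar x=x^J$ for some $J$.

For fixed $J$, the point $x^J$ is independent of the other $r-n$ samples. So the probability that it is bad and lies in all sets $X(\omega,v^j)$ is at most $(1-\varepsilon)^{r-n}$. Summing over $J$ and using the binomial theorem, we obtain the bound
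\[
 \binom rn(1-\varepsilon)^{r-n}\le\Bigl(\frac2\varepsilon\Bigr)^n\Bigl(1-\frac\varepsilon2\Bigr)^r\le\Bigl(\frac2\varepsilon\Bigr)^ne^{-\varepsilon r/2}\le\frac\delta{n+1}.\qedhere
\]
\end{proof}

\end{document}
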